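\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\nlr}{\nleftrightarrow}
\newcommand{\WL}{\widehat{C}}

\title{Sensing the Flu Beyond $1-1/\ee$:\\ Social Network Sensors with No Loss in Infection Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good sensor set for an epidemic is infected early and seldom misses an outbreak. Shao et al.\ formalized this as choosing $k$ people of minimum average infection time who detect an outbreak with probability at least $\epsilon$. Their algorithm loses a factor of two in time and keeps a constant fraction of $\epsilon$. General methods for submodular maximization can bring that fraction close to $1-1/\ee\approx0.632$, and cannot pass it. We pass it for undirected contact networks with independent transmissions. A randomized polynomial-time algorithm finds exactly $k$ sensors whose average infection time is \emph{at most the optimum} and whose detection probability is at least $\frac23\epsilon$. As a special case, influence maximization on undirected networks has a $2/3$-approximation. The main tool is a new concave relaxation, built from the people who become likely to be infected while an outbreak is gradually revealed.
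\end{abstract}

\section{Introduction}

If only $k$ people in a city can be monitored, how early and how reliably can they signal an epidemic? The two goals compete. The people who fall ill first may belong to one tight community, and then they tend to miss the same outbreaks.

Shao et al.~\cite{shao} captured this conflict in the Minimum Average Infection Time (\textsc{MAIT}) problem. Their Lemma~1 finds $k$ sensors with average infection time within a factor of two of the optimum, and with detection probability at least $c\epsilon$ for a constant $c$. Substituting the algorithm of~\cite{kst} into their proof brings $c$ arbitrarily close to $1-1/\ee$. No polynomial number of queries to a general submodular function gives a larger constant~\cite{nw}, and on directed networks a larger constant is NP-hard~\cite{feige,kkt}.

Contact networks, however, are undirected. When infection times are ignored, Khanna and Lucier~\cite{kl} showed that the greedy algorithm then beats $1-1/\ee$ by some small constant. Their result does not cover a constraint on time, and the usual linear relaxation does not help. To see this, take a very large core that is always infected as a whole. Attach $N\gg k$ leaves to it, each by an edge of probability $1/k$, and let only the leaves be affordable. Putting $k/N$ of a sensor on every leaf covers almost every outbreak with weight close to one. Yet for large $k$, any $k$ leaves detect with probability only about $1-1/\ee$.

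This paper uses a different relaxation. The contributions are:
\begin{enumerate}
\item A bi-criteria algorithm for \textsc{MAIT} with time factor $1$ in place of $2$ and detection factor $2/3$ (Theorem~\ref{thm:mait}).
\item A $0.6667$-approximation for maximizing detection with exactly $k$ sensors and a time budget (Theorem~\ref{thm:budget}). Without the budget this is undirected influence maximization, so it also improves the guarantee of~\cite{kl}.
\item The \emph{watch list} of an outbreak, and a second-moment inequality for it (Lemma~\ref{lem:moment}).
\end{enumerate}
The improvement has two costs. The lemma of~\cite{shao} needs only submodularity, whereas we use the model of Section~\ref{sec:model}; the lower bounds above show that some restriction is necessary. Also, our running time is a polynomial of very large degree, so the gain is in quality and not in speed.

Section~\ref{sec:background} gives the model and two correlation inequalities, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:approach} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

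\section{Background}\label{sec:background}

\subsection{Epidemics and Percolation}\label{sec:model}

Let $G=(V,E)$ be an undirected graph with $n$ vertices. We consider the SEIR process with a fixed infectious period. During that period a person transmits across each incident edge $e$ with a given rational probability $p_e$. Transmissions are independent, and $p_e$ is the same in both directions. Latent periods are arbitrary.

Only the first attempt across an edge can matter. So we may declare each edge \emph{open} independently with probability $p_e$, and the outbreak started at $u$ is the cluster $K_u$ of vertices joined to $u$ by open paths. This is also the undirected independent cascade model~\cite{kkt,kl}.

We write $\lr$ for connection by an open path, and $\tau(a,b)=\Pr(a\lr b)$. For a vector $x$, we write $x(S)=\sum_{v\in S}x_v$. A sum over $a,b$ ranges over ordered pairs and includes $a=b$.

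\subsection{Correlation Inequalities}

\begin{fact}[Harris~\cite{harris}]\label{fact:harris}
If the edges are open independently, any two increasing functions of the set of open edges are nonnegatively correlated.
\end{fact}

For $T\subseteq V$, let $\mathcal C_T$ be the set of edges on open paths that start in $T$.

\begin{fact}[van den Berg, H\"aggstr\"om and Kahn~{\cite[Theorems 1.5 and 2.1]{bhk}}]\label{fact:bhk}
Let $T,T'$ be disjoint vertex sets. Let $g,h$ be functions of $(\mathcal C_T,\mathcal C_{T'})$, each increasing in $\mathcal C_T$ and decreasing in $\mathcal C_{T'}$. Then $g$ and $h$ are nonnegatively correlated conditional on $T\nlr T'$.
\end{fact}

For $T'=\emptyset$ this follows from Fact~\ref{fact:harris}.

\section{Problem Formulation}\label{sec:problem}

An outbreak starts at a uniformly random vertex, so a set $S$ detects it with probability
\[
f(S)=\frac1n\sum_{u\in V}\Pr(u\lr S).
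\]
Every nonempty $S$ has $f(S)\ge1/n$, so simulation estimates $f(S)$ with small relative error in polynomial time. As in~\cite{shao}, the expected infection times $t(v)$ are part of the input. We allow them to be arbitrary nonnegative rationals.

\begin{quote}
\textbf{$(\epsilon,k)$-Minimum Average Infection Time (\textsc{MAIT})}~\cite{shao}\\
\textbf{\emph{Given:}} $G$, $(p_e)$, $t$, a threshold $\epsilon$ and an integer $k\ge1$.\\
\textbf{\emph{Find:}} A set $S$ minimizing $t(S)/k$ subject to $|S|=k$ and $f(S)\ge\epsilon$.
\end{quote}

Below, ``with high probability'' means with failure probability at most any prescribed inverse polynomial in the input length.

\begin{theorem}\label{thm:mait}
There is a randomized polynomial-time algorithm with the following guarantee. On a feasible \textsc{MAIT} instance with optimal solution $S^*$, it returns with high probability a set $S$ such that
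\[
|S|=k,\qquad t(S)\le t(S^*),\qquad f(S)\ge\tfrac23\,\epsilon .
\]
\end{theorem}

\section{Proposed Approach}\label{sec:approach}

We first exchange the objective and the constraint.

\begin{quote}
\textbf{$(B,k)$-Maximum Detection}\\
\textbf{\emph{Given:}} $G$, $(p_e)$, $t$, $k$, and a budget $B$ that some $k$-set meets.\\
\textbf{\emph{Find:}} A set $S$ maximizing $f(S)$ subject to $|S|=k$ and $t(S)\le B$.
\end{quote}

\begin{theorem}\label{thm:budget}
There is a randomized polynomial-time algorithm for $(B,k)$-Maximum Detection whose output is always feasible and, with high probability, has value at least $0.6667$ times the optimum.
\end{theorem}

By symmetry of $\lr$, the expected spread from a seed set $S$ is $nf(S)$. The case $t\equiv0$ is therefore influence maximization on undirected networks. Throughout, we fix
\[
\alpha=0.6668,\qquad\beta=0.1978,\qquad\delta=10^{-5}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:mait} from Theorem~\ref{thm:budget}]
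Scale the times to integers. For a budget $B$, run the algorithm of Theorem~\ref{thm:budget} and estimate the value of its output with relative error $\delta$. Accept $B$ if the estimate is at least $\frac23(1+\delta)\epsilon$. Reject $B$ otherwise, or if no $k$-set meets it.

An accepted output has $f\ge\frac23\epsilon$. Every $B\ge t(S^*)$ is accepted, because $0.6667(1-\delta)>\frac23(1+\delta)$. Binary search finds an accepted $B$ for which $B-1$ is rejected, and so $B\le t(S^*)$. There are polynomially many calls, so all succeed with high probability.
\end{proof}

We now describe the algorithm of Theorem~\ref{thm:budget}. Delete the edges with $p_e=0$, and replace each other $p_e$ by $\min\{p_e,1-\delta/n^3\}$. For nonempty $S$ this lowers $f(S)$ by at most $\delta/n\le\delta f(S)$. From now on $0<p_e<1$.

\paragraph{The watch list.}
Draw the source $u$, and attach a new root $r$ to it by an edge of probability $1/2$. Let $C\subseteq V$ be the set of vertices joined to $r$. Then
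\begin{equation}\label{eq:half}
\Pr(C\cap S\ne\emptyset)=f(S)/2 .
\end{equation}
Give the edges independent uniform labels $U_e\in[0,1]$, and let $e$ be open when $U_e\le p_e$. We reveal $u$ and then ask questions about the labels. Let $q(a)$ be the probability that $a\in C$, given everything revealed so far. Initially $q(a)\le1/2$, the list is empty, and the set of reached vertices is $A=\{r\}$.

While some unprocessed edge joins $A$ to its complement, process the first such edge $e$, in a fixed order, as follows.
\begin{enumerate}
\item For $s\in[p_e,1]$, let $q_e^s(a)$ be the value that $q(a)$ would take on learning that $U_e\le s$. It is a nondecreasing affine function of $p_e/s$. For each unlisted $a$ with $q_e^{p_e}(a)\ge2/3$, let $s_a$ solve $q_e^{s_a}(a)=2/3$.
\item Go through the numbers $s_a$ and $p_e$ in decreasing order, asking each time whether $U_e$ is at most that number. After a ``yes'' at $s_a$, append $a$ to the list. Break ties in a fixed order.
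\item Stop at the first ``no'', which shows that $e$ is closed. If every answer is ``yes'', then $e$ is open and its outer endpoint joins $A$.
\end{enumerate}
Closing an edge cannot raise $q$ above its value before that edge was processed. Hence unlisted vertices have $q<2/3$ after each edge, and the numbers $s_a$ are well defined. Let $\WL$ be the set of listed vertices at the end. The process has three properties.
\begin{itemize}
\item[(W1)] At every step the edges are conditionally independent, and edges with both ends outside $A$ keep their original probabilities.
\item[(W2)] At the step when $a$ is listed, $q(a)=2/3$.
\item[(W3)] $C\subseteq\WL$, since every vertex of $C$ ends with $q=1$.
\end{itemize}

\paragraph{The relaxation.}
Draw $m$ independent copies of the open subgraph of $G$, and let $P_1,\dots,P_m$ be their partitions of $V$ into clusters. A \emph{plan} consists of vectors $x,z^1,\dots,z^m\in[0,1]^V$ such that
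\[
z^i\le x\quad\text{and}\quad z^i(K)\le1\qquad\text{for all $i$ and all $K\in P_i$}.
\]
Put $y=\frac1m\sum_iz^i$. Let $\psi$ be the piecewise linear function through
\[
(0,0),\quad(1,\alpha-\beta),\quad(2,\alpha),\quad(4,\alpha+\beta/2)
\]
that is constant after $4$. It is concave. The value of a plan is the concave function
\[
\Phi(x,y)=\E\Big[\psi\big(x(C)\big)+\tfrac23\beta\min\{1,y(\WL)\}\Big].
\]

\paragraph{Rounding.}
Choose $i$ uniformly and make the following independent \emph{trials}. Each cluster $K\in P_i$ picks at most one of its vertices, choosing $v$ with probability $z^i_v$. Each vertex $v$ with $z^i_v<1$ also picks itself with probability $(x_v-z^i_v)/(1-z^i_v)$. Let $R$ be the set of picked vertices. Then $\Pr(v\in R\mid i)=x_v$.

\medskip\noindent\textbf{Justification:}
Informally, independent rounding is at its worst when every outbreak contains fractional mass zero or one. Each listed vertex is infected with probability $2/3$. If listed vertices behave nearly independently, one unit of listed mass yields about $2/3$ of a unit of infected mass, which avoids the worst case. If they are strongly correlated, they must often share a cluster, because the network is undirected. The rounding then avoids spending two sensors on them.

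\paragraph{The algorithm.}
Let $L$ consist of $k$ vertices of smallest time, and put $d_v=|t(v)-\max_{a\in L}t(a)|$. For $x\in[0,1]^V$, let $\bar x_v=1-x_v$ on $L$ and $\bar x_v=x_v$ elsewhere. If $x(V)=k$, then
\begin{equation}\label{eq:swap}
\bar x(L)=\bar x(V\setminus L),\qquad \sum_vt(v)x_v=t(L)+\sum_vd_v\bar x_v .
\end{equation}
Let $H=40/\delta^3$. For a set $F$ of $H$ vertices, put $d_*=\min_{v\in F}d_v$. Let $\mathcal X_F$ be the polytope of all $x\in[0,1]^V$ with
\[
x(V)=k,\qquad\sum_vt(v)x_v\le B,\qquad\bar x_v=1\ \ (v\in F),\qquad\bar x_v=0\ \ (v\notin F,\ d_v>d_*).
\]
The \textbf{watch list based sensors} are chosen as follows:
\begin{enumerate}
\item make every feasible set $S$ with $|S\triangle L|<H$ a candidate;
\item sample the partitions $P_i$ and polynomially many pairs $(C,\WL)$;
\item for each $F$ with $\mathcal X_F\neq\emptyset$, maximize the sample average of $\Phi$ over plans with $x\in\mathcal X_F$, which is a linear program;
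\item round each of these plans repeatedly, and turn each result into a feasible candidate by Lemma~\ref{lem:repair};
\item return the candidate with the largest estimated detection probability.
\end{enumerate}

\section{Theoretical Results}\label{sec:analysis}

The proof of Theorem~\ref{thm:budget} answers five questions:
\begin{enumerate}
\item How correlated are the listed vertices? (Section~\ref{sec:corr})
\item Does rounding achieve the value of a plan? (Section~\ref{sec:round})
\item Does the optimum give a valuable plan? (Section~\ref{sec:opt})
\item Can both constraints be met exactly? (Section~\ref{sec:repair})
\item Are polynomially many simulations enough? (Section~\ref{sec:sample})
\end{enumerate}

\subsection{How correlated are the listed vertices?}\label{sec:corr}

Define $\omega(1)=1$ and, for $0\le\tau<1$,
\[
\omega(\tau)=\min\Big\{1,\ \frac{3\tau}2,\ \frac{2\tau}{9(1-\tau)^2}\Big\}.
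\]
Note that $\omega(\tau)=1$ for $\tau\ge2/3$.

\begin{lemma}\label{lem:pair}
Condition on everything revealed up to the step when $b$ is listed. For $a\in V$, let $q=q(a)$, let $J$ be the conditional probability that $a,b\in C$, and let $\tau=\tau(a,b)$ be the unconditioned connection probability. Then
\[
\big(1-\tfrac15\omega(\tau)\big)J\le\tfrac4{15}+\tfrac25q .
\]
\end{lemma}

\begin{proof}
Put $D=J-\frac4{15}-\frac25q$. We must show $5D/J\le\omega(\tau)$ whenever $D>0$. Since $J\le q$ and $J\le2/3$,
\begin{equation}\label{eq:easy}
0<\frac{5D}J\le3-\frac4{3J}\le1 .
\end{equation}
So $J>4/9$, and we may assume $\tau<2/3$; in particular $a\ne b$. If $q=1$ then $D=0$. Hence $q<1$, and both $a$ and $b$ lie outside $A$.

Let $\mathcal H$ be the event that $a\lr b$ in $G-A$. By (W1), its probability $\tau'$ is at most $\tau$. Let $h=\Pr(\mathcal H,\,a\in C)=\Pr(\mathcal H,\,b\in C)$ and $\bar q=\max\{q,2/3\}$. Fact~\ref{fact:harris} gives $\tau'\bar q\le h\le\tau'$.

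A cluster of $G-A$ lies in $C$ exactly when it has an open edge to $A$. Given the edges of $G-A$, this happens independently for distinct clusters, with a probability that increases with the cluster. Apply Fact~\ref{fact:bhk} in $G-A$ to this probability for the cluster of $a$, and to its negative for the cluster of $b$. We get
\[
J\le h+\frac{(q-h)(2/3-h)}{1-\tau'} .
\]
The right side is convex in $h$. Evaluating it at $h=\tau'\bar q$ and $h=\tau'$, and using $\tau'\le\tau$, gives
\[
D+\tfrac4{15}(1-q)=J-\tfrac23q\le\max\Big\{\tau\bar q(1-\bar q),\ \frac{\tau(1-q)}{3(1-\tau)}\Big\}.
\]

\emph{Case 1: the first term is the maximum.}
Then $D\le(\tau\bar q-\frac4{15})(1-\bar q)$. So $\tau>\frac4{15}$, and maximizing over $\bar q$ gives $D\le(\tau-\frac4{15})^2/(4\tau)$. Since $J>4/9$,
\[
\frac{5D}J\le\frac{45}{16}\,\tau\Big(1-\frac4{15\tau}\Big)^2 .
\]
This is at most $3\tau/2$, because $1-\frac4{15\tau}\le\frac35$. It is also at most $2\tau/(9(1-\tau)^2)$, because $\frac{45}{256}<\frac29$ and
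\[
(1-\tau)\Big(1-\frac4{15\tau}\Big)\le(1-\tau)\Big(1-\frac1{4\tau}\Big)=\frac54-\tau-\frac1{4\tau}\le\frac14 .
\]

\emph{Case 2: the second term is the maximum.}
We claim that $5D/J\le3-\frac4{3\tau}$. For $J\le\tau$ this follows from~\eqref{eq:easy}. For $J>\tau$ we have $1-q<1-\tau$, so
\[
D\le\Big(\frac{\tau}{3(1-\tau)}-\frac4{15}\Big)(1-q)\le\frac35\tau-\frac4{15},
\]
and the claim follows on dividing by $J>\tau$. In particular $\tau>4/9$. The two required bounds on $3-\frac4{3\tau}$ now follow from the identities
\begin{align*}
\frac{3\tau}2-\Big(3-\frac4{3\tau}\Big)&=\frac{(2-3\tau)(4-3\tau)}{6\tau},\\
2\tau^2-3(9\tau-4)(1-\tau)^2&=\frac{3(4-7\tau)^2(4-3\tau)+\tau^2(9\tau-4)}{16},
\end{align*}
whose right sides are nonnegative on $[4/9,2/3]$.
\end{proof}

Fix $y\in[0,1]^V$. We keep only the first unit of $y$-mass on the list. In list order, set $w_a=\min\{y_a,1-W_a\}$, where $W_a$ is the total $w$-weight of the vertices before $a$. Set $w_a=0$ for unlisted $a$. Define
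\begin{gather*}
W=w(V)=\min\{1,y(\WL)\},\qquad Y=w(C),\\
\Omega=\sum_{a,b\in C}w_aw_b\,\omega(\tau(a,b)),\qquad\Theta=2Y-\tfrac54Y^2+\tfrac14\Omega .
\end{gather*}

\begin{lemma}\label{lem:moment}
$\frac23\E W=\E Y\le\E\Theta$.
\end{lemma}

\begin{proof}
Both $w_a$ and $W_a$ are known when $a$ is listed, so (W2) gives $\E Y=\frac23\E W$.

Apply Lemma~\ref{lem:pair} to each pair at the step when its later member is listed. Both weights are known then, and $q$ is the conditional probability that the earlier member lies in $C$. Summing over pairs gives
\[
\E\big[Y^2-\tfrac15\Omega\big]\le\tfrac4{15}\E W^2+\tfrac25\,\E\sum_{a\in C}w_a(2W-2W_a-w_a).
\]
Since $W\le1$, the term of $a$ is at most $(1-W_a)^2-(1-W_a-w_a)^2$. This bound is known when $a$ is listed, and its sum over the list telescopes to $2W-W^2$. By (W2) again,
\[
\E\big[Y^2-\tfrac15\Omega\big]\le\tfrac4{15}\E W^2+\tfrac4{15}\E[2W-W^2]=\tfrac8{15}\E W=\tfrac45\E Y .
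\]
Finally, $\Theta-Y=Y-\frac54(Y^2-\frac15\Omega)$.
\end{proof}

\subsection{Does rounding achieve the value of a plan?}\label{sec:round}

Let $\tilde\tau(a,b)$ be the fraction of the partitions $P_i$ that put $a$ and $b$ together.

\begin{lemma}\label{lem:round}
Suppose $|\tilde\tau(a,b)-\tau(a,b)|\le\eta$ for all $a,b$. Then every plan satisfies $\frac12\E f(R)\ge\Phi(x,y)-\eta$.
\end{lemma}

\begin{proof}
Fix $C$ and the ordered list. Let $X=x(C)$, so that $0\le Y\le\min\{1,X\}$. Let $\rho$ be the probability, over the rounding, that $R$ meets $C$. By~\eqref{eq:half} and Lemma~\ref{lem:moment}, it suffices to prove
\begin{equation}\label{eq:goal}
\rho\ge\psi(X)+\beta\Theta-\eta .
\end{equation}
We bound both sides in terms of
\[
Q=\frac1m\sum_iQ_i,\qquad Q_i=\sum_{K\in P_i}z^i(K\cap C)^2 .
\]

\emph{Step 1: a lower bound on $\rho$.}
Fix $i$, and put $\zeta_K=z^i(K\cap C)$ and $Z=\sum_K\zeta_K\le X$. The vertex trials miss $C$ with probability at most $\ee^{Z-X}$. So $R$ misses $C$ with probability at most $\ee^{-X}\Pi$, where $\Pi=\prod_K(1-\zeta_K)\ee^{\zeta_K}\le1$.

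Suppose $X\le2$, so that $Q_i\le Z\le2$. We claim $\Pi\le1-Q_i/2$. This is clear if $Z=0$ or some $\zeta_K=1$. Otherwise, Jensen's inequality gives $\sum_K\zeta_K^{l+1}\ge Q_i^l/Z^{l-1}\ge2(Q_i/2)^l$ for $l\ge1$, and so
\[
-\ln\Pi=\sum_{l\ge1}\frac{\sum_K\zeta_K^{l+1}}{l+1}\ge\sum_{l\ge1}\frac{(Q_i/2)^l}l=-\ln(1-Q_i/2).
\]
Averaging over $i$, we always have $\rho\ge1-\ee^{-X}$, and
\begin{equation}\label{eq:rho}
\rho\ge1-\ee^{-X}+\tfrac12\ee^{-X}Q\qquad\text{if }X\le2 .
\end{equation}

\emph{Step 2: an upper bound on $\Theta$.}
Ignore vertices with $x_a=0$, and put $\ell_a=1-w_a/x_a\in[0,1]$. Then $\sum_{a,b\in C}x_ax_b\ell_a=X(X-Y)$. Let
\[
\Sigma=\sum_{a,b\in C}x_ax_b\,(\tilde\tau(a,b)-\ell_a)_+ .
\]
For all $\ell,\tau\in[0,1]$ we have
\[
(1-\ell)^2\omega(\tau)\le\tfrac32(\tau-\ell)_++\tfrac29\ell .
\]
Indeed, this holds at $\ell=0$ and $\ell=\tau$ by the definition of $\omega$. It extends to $[0,\tau]$ by convexity and to $[\tau,1]$ by monotonicity. Since $2(1-\ell_a)(1-\ell_b)\le(1-\ell_a)^2+(1-\ell_b)^2$, it follows that
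\begin{equation}\label{eq:omega}
\Omega\le\tfrac32\Sigma+\tfrac29X(X-Y)+\tfrac32\eta X^2 .
\end{equation}

The average over $i$ of $z^i_a\one[a,b\text{ together in }P_i]$ is nonnegative. It is also at least $x_a\tilde\tau(a,b)-(x_a-y_a)$, which is at least $x_a(\tilde\tau(a,b)-\ell_a)$ because $w_a\le y_a$. For $\lambda\geq0$, sum the inequality $\zeta_K^2\ge2\lambda\zeta_Kx(K\cap C)-\lambda^2x(K\cap C)^2$ over $K$ and average over $i$. This gives
\[
Q\ge2\lambda\Sigma-\lambda^2\sum_{a,b\in C}x_ax_b\tilde\tau(a,b)\ge(2\lambda-\lambda^2)\Sigma-\lambda^2X(X-Y).
\]
Taking $\lambda=0.23$ yields $\frac32\Sigma\le3.7Q+0.196X(X-Y)$. Together with~\eqref{eq:omega}, this shows that for $X\le4/3$,
\begin{equation}\label{eq:theta}
\Theta\le\Theta_0+0.925Q+\eta,\qquad\text{where }\Theta_0=2Y-\tfrac54Y^2+0.105X(X-Y).
\end{equation}
Maximizing over $Y$ gives
\[
\Theta_0\le M(X):=0.8-0.084X+0.108X^2 .
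\]
For every $X$ we also have $\Theta\le2Y-Y^2\le1$, because $\omega\le1$.

\emph{Step 3: the comparison.}
Note that $\alpha-\beta=0.469$ and $0.925\beta<0.183<1/(2\ee)$.

\emph{(a) $X\le1$.} By~\eqref{eq:rho} and~\eqref{eq:theta}, it suffices to show that $1-\ee^{-X}-0.469X-\beta\Theta_0\ge0$.

For $X\le3/4$, the function $\Theta_0$ increases in $Y$ on $[0,X]$, so $\Theta_0\le2X-\frac54X^2$. Also $1-\ee^{-X}\ge X-X^2/2+X^3/8$. The expression is therefore at least $X(0.1354-0.25275X+0.125X^2)$, and this quadratic has negative discriminant.

For $3/4\le X\le1$, the expression is at least $1-\ee^{-X}-0.469X-\beta M(X)$. This function is concave. It exceeds $0.018$ at $X=3/4$, and it exceeds $0.63212-0.469-0.16299>0$ at $X=1$.

\emph{(b) $X=1+s$ with $0\le s\le1/3$.} Average~\eqref{eq:theta} and the bound $\Theta\le1$ with weights $\ee^{-s}$ and $1-\ee^{-s}$:
\[
\Theta\le1-\ee^{-s}(1-M(X))+0.925\,\ee^{-s}Q+\eta .
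\]
After multiplication by $\beta$, the term in $Q$ is at most the one in~\eqref{eq:rho}. Next, $M(X)\le0.824+0.168s$, so
\[
\ee^{-s}(1-M(X))\ge(1-s)(0.176-0.168s)\ge0.176-0.344s .
\]
As $\psi(X)=0.469+\beta s$, it suffices to show that $1-\ee^{-1-s}-0.469-\beta(0.824+1.344s)\ge0$. This function is concave. It is positive at $s=0$ as in (a), and it exceeds $0.015$ at $s=1/3$.

\emph{(c) $X\ge4/3$.} Since $\Theta\le1$, it suffices to show that $1-\ee^{-X}\ge\psi(X)+\beta$. By concavity and monotonicity of the left side, we need only check $X=4/3$, $2$ and $4$. There the left side exceeds $0.736$, $0.86466$ and $0.98$, while the right side is at most $0.733$, $0.8646$ and $0.9635$.

This proves~\eqref{eq:goal}.
\end{proof}

\subsection{Does the optimum give a valuable plan?}\label{sec:opt}

Fix a nonempty set $O\subseteq V$. For $o\in O$, put
\[
N_o=|K_o\cap O|,\qquad y^O_o=\E[1/N_o],\qquad\sigma_o=\frac{\Pr(C\cap O=\{o\})}{\Pr(N_o=1)},
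\]
and let $y^O$ vanish outside $O$. The next lemma is a direct consequence of Lemmas~1 and~2 of Kozma and Nitzan~\cite{kn}. We repeat their argument for completeness.

\begin{lemma}\label{lem:kn}
Every nonempty $T\subseteq O$ satisfies $\Pr(C\cap O=T)\ge\sum_{o\in T}\sigma_o\Pr(K_o\cap O=T)$.
\end{lemma}

\begin{proof}
Let $I$ be the event that $N_o=1$ for all $o\in T$. Let $I'$ be the event that $K_o\cap O=T$, which is the same for all $o\in T$. We have $\Pr(I)>0$, and we may assume $\Pr(I')>0$. For each source $u$,
\begin{align*}
\sum_{o\in T}\Pr(u\lr o\mid N_o=1)&\le\sum_{o\in T}\Pr(u\lr o\mid I)=\Pr(u\lr T\mid I)\\
&\le\Pr(u\lr T\mid T\nlr O\setminus T)\le\Pr(u\lr T\mid I').
\end{align*}
Each inequality is an instance of Fact~\ref{fact:bhk}. For the first, given $N_o=1$, the event $I$ is decreasing in $\mathcal C_{O\setminus\{o\}}$. For the other two, given $T\nlr O\setminus T$, the event $I$ is decreasing in $\mathcal C_T$ and $I'$ is increasing in $\mathcal C_T$. Multiply by $\Pr(I')/(2n)$ and sum over $u$.
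\end{proof}

\begin{lemma}\label{lem:opt}
$\Phi(\one_O,y^O)\ge\frac\alpha2f(O)$.
\end{lemma}

\begin{proof}
Let $\kappa(0)=0$, $\kappa(1)=1$, and $\kappa(j)=1/2$ for $j\ge2$. We first show that every $O'\subseteq O$ satisfies
\begin{equation}\label{eq:credit}
\E\,\kappa(|C\cap O'|)\le\tfrac23\Pr(\WL\cap O'\ne\emptyset).
\end{equation}
If no vertex of $O'$ is listed, then $C\cap O'=\emptyset$ by (W3). Otherwise, condition on everything revealed when the first vertex $o$ of $O'$ is listed. Let $\mathcal G$ be the event that $C$ meets $O'\setminus\{o\}$. Then
\[
\kappa(|C\cap O'|)\le\one[o\in C]+\one_{\mathcal G}\big(1-\tfrac32\one[o\in C]\big).
\]
By (W1), (W2) and Fact~\ref{fact:harris}, the right side has conditional mean at most $2/3$. This proves~\eqref{eq:credit}.

Apply~\eqref{eq:credit} to $O'=\{o:y^O_o\ge\theta\}$ and integrate over $\theta\in(0,1]$. Since $\kappa$ is nonincreasing on the positive integers, we get the first inequality below. The second is Lemma~\ref{lem:kn}.
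\begin{align*}
\tfrac23\E\min\{1,y^O(\WL)\}&\ge\sum_{\emptyset\ne T\subseteq O}\Pr(C\cap O=T)\,\kappa(|T|)\max_{o\in T}y^O_o\\
&\ge\sum_{o\in O}\sigma_o\,y^O_o\,\E\kappa(N_o)\ \ge\ \sum_{o\in O}\sigma_o\,\E\Big[\frac1{N_o}+\kappa(N_o)-1\Big].
\end{align*}
The last step uses $ab\ge a+b-1$ for $a,b\in[0,1]$. The expression in brackets is $1$ when $N_o=1$, and $\frac1j-\frac12\le0$ when $N_o=j\ge2$.

Put $\pi_j=\Pr(|C\cap O|=j)$. Lemma~\ref{lem:kn} gives $\sum_o\sigma_o\Pr(N_o=j)\le\pi_j$, and equality holds for $j=1$ by the definition of $\sigma_o$. Therefore
\[
\Phi(\one_O,y^O)\ge\pi_1\big(\psi(1)+\beta\big)+\sum_{j\ge2}\pi_j\Big(\psi(j)+\beta\Big(\frac1j-\frac12\Big)\Big).
\]
Every coefficient is at least $\alpha$ by the definition of $\psi$, and $\sum_{j\ge1}\pi_j=f(O)/2$.
\end{proof}

\subsection{Can both constraints be met exactly?}\label{sec:repair}

\begin{lemma}\label{lem:repair}
For a plan with $x\in\mathcal X_F$, the rounded set $R$ can be turned in polynomial time into a random set $S$ such that $|S|=k$, $t(S)\le B$ and $\E f(S)\ge(1-4\delta)\E f(R)$.
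\end{lemma}

\begin{proof}
Condition on the index $i$. Independently mark each vertex outside $L$ with probability $2\delta$, and each vertex of $L$ with probability $\delta$. Let $\Delta^+$ and $\Delta^-$ be the sets of unmarked vertices in $R\setminus L$ and $L\setminus R$. Put $d'_v=\min\{1,d_v/d_*\}$, or $d'_v=1$ if $d_*=0$. Define
\begin{gather*}
\nu=\bar x(L)\ge H/2,\qquad\mu=\sum_vd'_v\bar x_v\ge H,\\
Z_1=|\Delta^+|-|\Delta^-|,\qquad Z_2=d'(\Delta^+)+d'(\Delta^-)-\mu .
\end{gather*}
The repair \emph{succeeds} if $Z_1\le0$ and $Z_2\le0$. In that case, obtain $S$ from $L\cup\Delta^+$ by deleting $|\Delta^+|$ vertices of $\Delta^-$. Otherwise put $S=L$.

\emph{Feasibility.} The set $L$ is feasible. On success $|S|=k$, and every vertex of $S\triangle L$ with $d_v>d_*$ lies in $F$. So by~\eqref{eq:swap},
\[
t(S)-t(L)=d(S\triangle L)\le\sum_{v\in F}(d_v-d_*)+d_*\mu=\sum_vd_v\bar x_v\le B-t(L).
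\]

\emph{Concentration.} We have $\E Z_1=-\delta\nu$ and $\E Z_2\le-\delta\mu$. The events $v\in R$ are pairwise nonpositively correlated, since a trial picks at most one vertex. Hence so are the events $v\in\Delta^+$, and so are the events $v\in\Delta^-$. It follows that $\operatorname{Var}Z_1\le4\nu$ and $\operatorname{Var}Z_2\le2\mu$. As $\delta\nu,\delta\mu\ge4$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr(\max\{Z_1,Z_2\}>-2)\le\frac{16}{\delta^2\nu}+\frac8{\delta^2\mu}\le\delta .
\end{equation}

\emph{Value.} Fix a set $C$. Resampling one trial changes each of $Z_1,Z_2$ by at most $2$. So if the repair fails, the resampled outcome lies in the event of~\eqref{eq:cheb}. That outcome is independent of the original result of the trial. Thus, given the result of any one trial, the repair fails with probability at most $\delta$.

Let $s$ be the expected number of trials that pick a vertex of $C$. A union bound and the independence of the trials give
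\[
\Pr(R\text{ meets }C\text{ and the repair fails})\le\delta\min\{1,s\}\le2\delta(1-\ee^{-s})\le2\delta\Pr(R\text{ meets }C).
\]
On success, $S$ contains every unmarked vertex of $R$. Hence $\Pr(S\text{ meets }C)\ge(1-4\delta)\Pr(R\text{ meets }C)$. Now average over $C$ and $i$.
\end{proof}

\subsection{Are polynomially many simulations enough?}\label{sec:sample}

\begin{lemma}\label{lem:sample}
For $0<\xi<0.1$, the pair $(C,\WL)$ can be sampled within total variation distance $O(n\xi)$, in time polynomial in the input length and $1/\xi$.
\end{lemma}

\begin{proof}
The set $C$ and the sequence of processed edges depend only on $u$ and on which edges are open. Let $q^*(a)$ be the maximum of $q_e^{\max\{U_e,p_e\}}(a)$ over the processed edges $e$. Then $\WL=\{a:q^*(a)\ge2/3\}$.

The list can be built with any level $\gamma\in(1/2,1)$ in place of $2/3$, and $q^*$ does not depend on the level. So (W2) and (W3) give $\Pr(q^*(a)\ge\gamma)=\Pr(a\in C)/\gamma$ for all such $\gamma$. Consequently $\Pr(|q^*(a)-2/3|\le\xi)=O(\xi)$.

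Each $q_e^s(a)$ is a connection probability under known independent edge probabilities. Polynomially many simulations, and polynomially many bits of the labels, therefore estimate all the $q^*(a)$ within $\xi$ with probability $1-\xi$. Thresholding the estimates at $2/3$ recovers $\WL$ except with probability $O(n\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
All candidates are feasible. Let $O$ be optimal. If $|O\triangle L|<H$, then $O$ is itself a candidate. Otherwise, let $F$ consist of $H$ vertices of $O\triangle L$ with the largest $d_v$. Then $\one_O\in\mathcal X_F$.

Put $\eta=\delta/(8n^2)$. Consider the plan with $x=\one_O$ and $z^i_o=1/|K\cap O|$ for $o\in K\cap O$ and $K\in P_i$. By Hoeffding's inequality, for polynomial $m$, with high probability $\tilde\tau$ is within $\eta$ of $\tau$ and this plan has $\|y-y^O\|_\infty\le\eta$.

The integrand of $\Phi$ lies in $[0,1]$ and is $1$-Lipschitz in the $\ell_1$ norm of $(x,y)\in[0,1]^{2n}$. Apply Hoeffding's inequality and a union bound over a grid of mesh $\eta/(8n)$. With high probability, the average of polynomially many samples is within $\eta$ of $\Phi$ everywhere. Lemma~\ref{lem:sample} supplies these samples when $\xi$ is a small enough inverse polynomial.

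By Lemma~\ref{lem:opt}, the plan computed for $F$ has $\Phi\ge\frac\alpha2f(O)-(n+2)\eta$. Lemma~\ref{lem:round} and $f(O)\ge1/n$ give
\[
\E f(R)\ge\alpha f(O)-2(n+3)\eta\ge(\alpha-\delta)f(O).
\]
Lemma~\ref{lem:repair} then gives $\E f(S)\ge(\alpha-5\delta)f(O)$. Since $f(S)\le f(O)$ always, we have $f(S)\ge(\alpha-6\delta)f(O)$ with probability at least $\delta$. Repeated rounding produces such a candidate with high probability.

Comparing candidates with relative error $\delta$ loses at most $2\delta$ in the ratio, and the initial change to the $p_e$ loses at most $\delta$. The final ratio is at least $\alpha-9\delta>0.6667$. Since $H$ is a constant, the running time is polynomial.
\end{proof}

\section{Related Work}\label{sec:related}

Christakis and Fowler~\cite{cf} proposed social network sensors for the flu, and Leskovec et al.~\cite{leskovec} placed outbreak sensors by submodular maximization. Shao et al.~\cite{shao} introduced \textsc{MAIT}. They guess the optimal time, apply the algorithm of Azar and Gamzu~\cite{ag} with two packing constraints, and pad the result to size $k$. The padding causes their factor of two. Our reduction to a budgeted problem is theirs. Heavey et al.~\cite{heavey} give bi-criteria guarantees for a different objective, the delay until detection.

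For general monotone submodular functions, ratios arbitrarily close to $1-1/\ee$ are known under a constant number of knapsack constraints~\cite{kst}. They remain available with an added matroid constraint~\cite{cvz}, or with covering constraints that may be slightly violated~\cite{mssu}. Lemma~\ref{lem:repair} adapts the enumeration and alteration method of these papers. Analyzing a concave coverage function against Poisson rounding follows~\cite{bff}, and picking at most one point from a group of nearby points is familiar from facility location~\cite{cl}.

The closest work is that of Khanna and Lucier~\cite{kl}. They first showed that undirected percolation allows a ratio above $1-1/\ee$, for a cardinality constraint, and they proved that the problem is still APX-hard. In the undirected linear threshold model, by contrast, the greedy algorithm gains no constant~\cite{sty}. To our knowledge, no ratio above $1-1/\ee$ had been published for \textsc{MAIT}, and no ratio as large as $2/3$ for undirected influence maximization.

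Lemma~\ref{lem:pair} rests on the principle that two vertices whose connections to a third are strongly correlated must often be joined to each other. Other forms of this principle appear in~\cite{kl} and in the decision-tree inequalities of Gladkov and Zimin~\cite{gz} and Gladkov~\cite{gladkov}. Lemma~\ref{lem:kn} is due to Kozma and Nitzan~\cite{kn}.

\section{Conclusion}\label{sec:conclusion}

On undirected networks with independent transmissions, $k$ sensors can be chosen with no loss in average infection time and with two thirds of the required detection probability. This is more than submodularity alone can give.

Three questions remain. First, the best ratio for Maximum Detection lies between $0.6667$ and a constant below one, unless NP has randomized polynomial-time algorithms. Second, our algorithm is far too slow for city-scale data, and a fast one with the same guarantee would be useful. Third, random infectious periods correlate the transmissions from one person, and our proof does not cover them.

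\end{document}
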